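\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\ab}{{\mathbf a}}
\newcommand{\ub}{{\mathbf u}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\hb}{{\mathbf h}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{{\sf E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The Exact SNR Threshold of Subspace Fitting\\ for Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint sparse recovery, several unknown vectors with a common support are observed through one sensing matrix. Compressive MUSIC repairs an imperfect support estimate by a subspace fitting criterion, which asks whether a given column lies in the signal subspace left over by the other selected columns. The SNR that this decision requires has remained open. With $r$ snapshots in dimension $d$ and noise variance $\sigma^2$, sample eigenvectors stop tracking the signal subspace at the power level $\sigma^2\sqrt{d/r}$. This paper shows that the threshold of the decision itself is much lower. For Gaussian sources with unknown correlations, $r$ proportional to $d$, and a number of missed sources between $\log d$ and $d$ in order, it equals
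$$\frac{1-\delta}{\delta}\cdot\frac{\pi^2\sigma^2\sqrt{d/r}}{\log^2 d},$$
where $\delta$ is the squared relative distance of a wrong column from the signal subspace. Above this level an explicit combination of $O(\log d)$ diagonally loaded Capon statistics succeeds, and below it no test is better than guessing. Furthermore, for an arbitrary number of sources we find the threshold up to an absolute constant: at any fixed SNR, order $d/\log^2d$ snapshots are necessary and sufficient for the decision. This gives polynomial-time exact support recovery of correlated sources from sublinearly many snapshots, at every positive SNR for well-conditioned sensing matrices, and without noise for every sensing matrix in general position.
\end{abstract}

\section{Introduction}

The multiple measurement vector (MMV) problem is to find the $k$ nonzero rows of a matrix $X$ from $r$ snapshots $Y=AX+N$. When there is no noise and $X$ has rank $k$, MUSIC \cite{Schmidt} solves it by checking which columns of $A$ lie in the signal subspace. Compressive MUSIC \cite{CSMUSIC}, subspace-augmented MUSIC \cite{LBJ} and rank aware pursuit \cite{DE} carry this idea to $r<k$ by using the columns of a partial support.

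Kim, Lee and Ye \cite{KLY} observed that the partial support may contain errors. Given an estimate $I$, their subspace fitting criterion keeps an index $j$ exactly when $\ab_j$ is spanned by the measurements and the other columns of $A_I$. They proposed to combine this criterion with approximate support recovery in order to obtain perfect recovery at a finite SNR. However, they analyzed the criterion only without noise and left its SNR condition open, and their approximate recovery step is an exhaustive search.

Other analyses of noisy subspace methods \cite{LBJ,KLYnoise,KimChung,SSMP} give sufficient conditions in which the noise must perturb the signal subspace only slightly. Random matrix corrections of MUSIC \cite{ML,VLM} allow larger perturbations, but require the signal eigenvalues to separate from the noise eigenvalues. For a few sources in dimension $d$, separation is lost at the power $\sigma^2\sqrt{d/r}$, below which the leading sample eigenvectors are asymptotically orthogonal to the signal \cite{BBP,Paul}. It is natural to expect subspace fitting to fail at the same point.

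The main result of this paper is that it remains possible down to a power smaller by the factor $\log^2d$, and no further. When the estimate $I$ misses a vanishing fraction of the support, we determine the threshold including its constant (Theorem~\ref{thm-sharp}). When the estimate is arbitrary, or absent, we determine it up to an absolute constant (Theorem~\ref{thm-order}). The optimal test never estimates the signal subspace. It estimates a resolvent at points where this can be done accurately, and extrapolates by a rational function.

This settles the finite SNR question of \cite{KLY} for Gaussian sources in a strong form. In the large system limit, if the source covariance is bounded below, exact recovery needs no minimum SNR, no exhaustive search, and only $o(k)$ snapshots (Theorem~\ref{thm-support}).

The closest earlier work is that of Kong and Valiant \cite{KV17,KV18}, who showed that spectra and unexplained variances can be estimated from sublinearly many samples, through unbiased estimates of polynomials in a covariance matrix of bounded norm. In \cite{KV18} the estimator of degree $t$ has bias of order $t^{-2}$ and an error bound with a factor $t^{O(t)}$. For $r$ proportional to $d$ this gives accuracy $(\log\log d/\log d)^2$ in their problem, so their work anticipates the logarithmic scale. Our contributions are the exact order and constant, the removal of the norm bound, and a converse based on a prior whose posterior is Gaussian. We also use the geometric nodes of Newman \cite{Newman}, the $\tanh$ substitution of sinc quadrature \cite{Stenger}, and the method of two priors with matched moments \cite{LNS,WY}.

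\section{Problem Formulation and Mathematical Preliminaries}

We write $\ab_j$ for the $j$-th column of $A\in\mathbb R^{m\times n}$, $A_I$ for the columns indexed by $I$, $R(\cdot)$ for the range, and $P^\perp_{V}$ for the projection onto the orthogonal complement of $V$. The transpose $^T$ involves no conjugation, and logarithms are natural. Our model is
$$Y=AX+N\in\mathbb R^{m\times r}.$$
The columns of $X$ are independent copies of $(x_1,\dots,x_n)^T\sim\mathcal N(0,\Sigma)$, the support is $S=\{j:\Sigma_{jj}>0\}$, and $|S|=k$. The entries of $N$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$. The noise variance is known and $\Sigma$ is unknown.

After the columns $A_{I\setminus\{j\}}$ are projected out, the criterion of \cite{KLY} asks whether one known vector lies in the remaining signal subspace. This leads to the following problem.

\begin{definition}[Subspace fitting problem]
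Let $0<\delta<1$ and $\theta>0$. We are given a unit vector $\ub\in\mathbb R^d$ and a matrix $Y\in\mathbb R^{d\times r}$ with i.i.d. $\mathcal N(0,K)$ columns, where $K=M+\sigma^2I$ and $M\succeq0$ is unknown. We must decide between
$$H_0:\ \|P^\perp_{R(M)}\ub\|^2\geq\delta
\qquad\text{and}\qquad
H_1:\ M\succeq\theta\ub\ub^T .$$
The risk of a test over a class of matrices $M$ is its worst error probability under $H_0$ plus its worst error probability under $H_1$.
\end{definition}

Guessing has risk one. Note also that $H_1$ is equivalent to $\ub\in R(M)$ and $\ub^TM^\dagger\ub\leq1/\theta$.

\begin{lemma}\label{lem-red}
Let $I$ be independent of $Y$, let $Q$ be an orthonormal basis of $R(A_{I\setminus\{j\}})^\perp$, and suppose $Q^T\ab_j\neq0$. Put $J=S\setminus(I\cup\{j\})$. Then $\ub=Q^T\ab_j/\|Q^T\ab_j\|$ and $Q^TY$ form a subspace fitting problem with ${\rm rank}(M)\leq|J|+1$. It satisfies $H_1$ if $j\in S$, and $H_0$ if $j\notin S$, with the respective parameters
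$$\theta_j={\rm Var}(x_j\,|\,x_J)\,\|Q^T\ab_j\|^2,\qquad
\delta_j=\frac{\|P^\perp_{R(A_{(I\cup S)\setminus\{j\}})}\ab_j\|^2}{\|Q^T\ab_j\|^2}.$$
\end{lemma}
\begin{proof}
The matrix $M$ is the covariance of $Q^T\ab_jx_j+Q^TA_Jx_J$. For $j\in S$, write $x_j$ as a linear function of $x_J$ plus an independent residual. For $j\notin S$, use $R(M)\subset R(Q^TA_J)$.
\end{proof}

The case $j\in I$ is the subspace fitting step, the case $j\notin I$ is the generalized MUSIC step, and $I=\emptyset$ is MUSIC. Conversely, every subspace fitting problem arises in this way. Take $\ab_j=\ub$, let $A_{I\setminus\{j\}}$ span an additional orthogonal space, and let the missed columns be eigenvectors of $M$ under $H_0$ and of $M-\theta\ub\ub^T$ under $H_1$.

We use Gaussian concentration, McDiarmid's inequality and the Sudakov--Fernique inequality \cite{Vershynin}, together with the following facts. Here $Z\in\mathbb R^{d\times r}$ and $\gb\in\mathbb R^d$ have i.i.d. $\mathcal N(0,1)$ entries.
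\begin{itemize}
\item[(F1)] \cite{Gordon} For a closed nonempty subset $\mathcal S$ of the unit sphere,
$\E\min_{\hb\in\mathcal S}\|Z^T\hb\|\geq\sqrt{r-1}-\E\max_{\hb\in\mathcal S}\gb^T\hb$.
\item[(F2)] \cite{DS} With probability at least $1-2e^{-s^2/2}$, all $\min(d,r)$ singular values of $Z$ lie between $|\sqrt d-\sqrt r|-s$ and $\sqrt d+\sqrt r+s$.
\item[(F3)] \cite{BS} If $K,K'\succeq0$, then $|\tr f(K)-\tr f(K')|\leq{\rm rank}(K-K')\int_0^\infty|f'|$.
\item[(F4)] \cite{MP,BS} If $d/r\to c\in(0,\infty)$, the eigenvalue distribution of $ZZ^T/r$ converges in probability to a law $\lambda_c$. It is supported on $\mathcal I_c=[(1-\sqrt c)^2,(1+\sqrt c)^2]$, together with $0$ if $c>1$, and
\begin{equation}\label{eq-mp}
\int\frac{\ell}{\zeta-\ell}\,d\lambda_c(\ell)=\frac1x
\qquad\text{for }\zeta=(1+x)(1+c/x)\neq0,\quad|x|>\sqrt c .
\end{equation}
\end{itemize}

\section{Extrapolated Subspace Fitting}

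Both hypotheses concern the function
$$g(z)=\ub^T(M-zI)^{-1}\ub$$
at the origin. Under $H_0$ it has a pole there, and under $H_1$ its limit is at most $1/\theta$. We first describe where $g$ can be estimated. Let $\hat K=YY^T/r$ and
$$\phi(\zeta)=1-\frac1r\tr\hat K(\hat K-\zeta I)^{-1},\qquad \xi(\zeta)=\frac{\zeta}{\phi(\zeta)} .$$

\begin{theorem}\label{thm-res}
Fix $L>0$, $0<\eta<1/4$ and a compact set $U\subset\mathbb C\setminus[0,\infty)$. Assume that $\tr K(K+LI)^{-1}\leq r/32$ and that $r$ is large in terms of $L,\eta,U$. Then the following holds with probability at least $1-\exp(-r^\eta)$. Every $\zeta\in U$ satisfies $|\phi(\zeta)-\E\phi(\zeta)|\leq r^{\eta-1/2}$, and every $\zeta\in U$ with $\xi(\zeta)\in U$ satisfies
$$\left|\phi(\zeta)\,\ub^T(\hat K-\zeta I)^{-1}\ub-g(\xi(\zeta)-\sigma^2)\right|\leq r^{\eta-1/2}.$$
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

This is a form of the anisotropic Mar\v{c}enko--Pastur law \cite{BMP,KY}. We include a proof because we assume no bound on $\|K\|$ or on $d/r$. The quadratic form in the theorem is the reciprocal of the Capon spectrum with diagonal loading $-\zeta$.

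The points $\xi(\zeta)-\sigma^2$ generally stay away from the origin. The next theorem bridges this gap. We call finitely many points $w_l$ of the open upper half plane, indexed by integers, {\em nodes with spacing $h$} if their set is invariant under $w\mapsto-\bar w$ and
\begin{equation}\label{eq-nodes}
\left|\frac{w_l-w_{l'}}{w_l-\bar w_{l'}}\right|=\tanh\frac{|l-l'|h}{2}\qquad\text{for all }l,l'.
\end{equation}
A direct computation verifies \eqref{eq-nodes} for $w_l=a(\tanh lh+\ii\sech lh)$ and for $w_l=\ii ae^{lh}$, where $a>0$.

\begin{theorem}\label{thm-crit}
For nodes with spacing $h>0$ and for $0\leq\beta<1$, put
$$D=\sum_l\frac{{\rm Im}\,w_l}{|w_l|^2},\qquad
b_l=\prod_{l'\neq l}\frac{w_{l'}+w_l}{w_{l'}-w_l},\qquad
\tau=\sum_lb_l\,\frac{g(w_l^2)}{1+\beta w_l^2g(w_l^2)}.$$
Then $|b_l|\leq e^{\pi^2/(2h)}$, the number $\tau$ is real, and
$$\tau\geq\frac{\delta D^2}{1-\beta\delta}\ \text{ under }H_0,\qquad\qquad
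\tau\leq\frac1\theta\ \text{ under }H_1 .$$
\end{theorem}
\begin{proof}
The sets $\{-w_l\}$ and $\{\bar w_l\}$ coincide, and $|w_l-\bar w_l|\leq2|w_l|$. Hence $\prod_{l'\neq l}|w_l+w_{l'}|\leq\prod_{l'\neq l}|w_l-\bar w_{l'}|$, and \eqref{eq-nodes} gives
$$\log|b_l|\leq2\sum_{i\geq1}\log\coth\frac{ih}2\leq\frac2h\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{2h}.$$

Let $\mathcal B(w)=\prod_l(w_l-w)/(w_l+w)$. Then $\mathcal B(-w)=1/\mathcal B(w)$, and $|\mathcal B|=1$ on the real line. Since $\sum_l1/w_l=-\ii D$, we have $\mathcal B(w)=\exp(2\ii Dw+O(w^3))$ near zero. Define a rational function $q$ by
$$q(w^2)=\frac{2-\mathcal B(w)-\mathcal B(-w)}{4w^2}.$$
It satisfies $q(0)=D^2$ and $0\leq q(x)\leq1/x$ for $x>0$. It vanishes at infinity, and its only poles are simple ones at $w_l^2$ with residues $b_l$. Therefore $q(x)=\sum_lb_l/(x-w_l^2)$.

Put $W=(I-\beta\ub\ub^T)^{-1/2}$, $\tilde M=WMW$ and $\tilde\ub=W\ub$. By the Sherman--Morrison formula,
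\begin{equation}\label{eq-tilde}
\tilde g(z):=\frac{g(z)}{1+\beta zg(z)}=\tilde\ub^T(\tilde M-zI)^{-1}\tilde\ub=\int\frac{d\tilde\mu(x)}{x-z},
\end{equation}
where $\tilde\mu$ is a positive measure on $[0,\infty)$ of mass $1/(1-\beta)$. Thus $\tau=\int q\,d\tilde\mu$. Under $H_0$ we have $\tilde\mu(\{0\})=\lim_{z\to0}(-z\tilde g(z))\geq\delta/(1-\beta\delta)$. Under $H_1$ we have $\tilde M\succeq\theta\tilde\ub\tilde\ub^T$, so $\int x^{-1}d\tilde\mu\leq1/\theta$. The properties of $q$ give both bounds.
\end{proof}

The extrapolated subspace fitting test is performed as follows. The parameters $\eta,\beta,U$ and the nodes are specified in Appendix B.
\begin{itemize}
\item Step 1: Take $O(\log r)$ nodes with spacing $h=\pi^2/((1-4\eta)\log r)$.
\item Step 2: For each node, find $\zeta_l\in U$ with $\xi(\zeta_l)=\sigma^2+w_l^2$.
\item Step 3: Compute $\hat g_l=\phi(\zeta_l)\,\ub^T(\hat K-\zeta_lI)^{-1}\ub$.
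\item Step 4: Compute $\hat\tau$ by substituting $\hat g_l$ for $g(w_l^2)$ in $\tau$.
\item Step 5: Declare $H_0$ if ${\rm Re}\,\hat\tau\geq(1-\eta)\delta D^2/(1-\beta\delta)$, and $H_1$ otherwise.
\end{itemize}
If a step is undefined, the output is arbitrary. The test uses one singular value decomposition and $O(\log r)$ scalar polynomial equations, whose roots are needed only to accuracy $1/r$. Hence it runs in polynomial time.

\section{Information Theoretic Analysis of Subspace Fitting}

We consider two cases according to the quality of the support estimate. First, suppose that it misses only a vanishing fraction of the support. By Lemma~\ref{lem-red}, the rank of $M$ is then small. The powers and correlations of the missed sources are unrestricted.

\begin{theorem}\label{thm-sharp}
Fix $\delta,\varepsilon\in(0,1)$ and $\sigma>0$. Let $d\to\infty$ with $d/r\to c\in(0,\infty)$, and consider the class ${\rm rank}(M)\leq k_0$, where $k_0=o(d)$. Put
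$$\theta_*=\frac{1-\delta}{\delta}\cdot\frac{\pi^2\sigma^2\sqrt c}{\log^2d}.$$
\begin{itemize}
\item[1.] If $\theta\geq(1+\varepsilon)\theta_*$, extrapolated subspace fitting has risk at most $2\exp(-r^\eta)$ for some fixed $\eta>0$ and all large $d$.
\item[2.] If $\theta\leq(1-\varepsilon)\theta_*$ and $k_0/\log d\to\infty$, every test has risk at least $1-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices B and C.
\end{proof}

The error bound permits a union bound over polynomially many indices. Thus an estimate $I$ that misses $o(d)$ indices, obtained from other snapshots or from prior knowledge, is converted into the exact support once $\delta_j\geq\delta$ off $S$ and $\theta_j\geq(1+\varepsilon)\theta_*$ on $S$. The matrix $\Sigma_{SS}$ may be singular here.

The proof also explains the role of the eigenvector threshold. The data determine $g$ to accuracy about $d^{-1/2}$ outside the disc of radius $\sigma^2\sqrt c$. The factor $\pi^2/\log^2d$ is the resolution with which this information can be continued analytically to the center of the disc.

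Second, we allow any number of missed sources, even more than the number of snapshots, and bound only the total received power.

\begin{theorem}\label{thm-order}
There are absolute constants $c_1,C_1>0$ with the following property. Fix $\delta\in(0,1)$, let $r\to\infty$, and let $d,\sigma,T,\theta$ depend on $r$. Consider the class $\tr K\leq T$ and put
$$\theta_\circ=\frac{1-\delta}{\delta}\cdot\frac{T}{r\log^2r}.$$
\begin{itemize}
\item[1.] If $r\leq d$ and $\theta\geq C_1\theta_\circ$, extrapolated subspace fitting has risk at most $3\exp(-r^{1/8})$ for large $r$. The value $\sigma=0$ is allowed.
\item[2.] If $4r\leq d$, $0<d\sigma^2\leq T/2$ and $\theta\leq c_1\theta_\circ$, every test has risk at least $1-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices B and C.
\end{proof}

In particular, if $\theta$, $\sigma>0$ and $T/d\geq2\sigma^2$ are fixed, the optimal number of snapshots has order $d/\log^2d$.

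The two converses apply to every rule that, like MUSIC and the criterion of \cite{KLY}, decides on $j$ from $Y$, $A_I$ and $\ab_j$. They do not apply to decoders that also search through the remaining columns of $A$.

\section{Exact Support Recovery}

We now return to the large system limit of \cite{KLY}, in which $m/n\to\rho$ and $k/n\to\epsilon$. No initial estimate is assumed.

\begin{theorem}\label{thm-support}
Let $0<\epsilon<\rho<1$, and assume $\Sigma_{SS}\succeq\lambda I$ and $\tr\Sigma\leq k$. Suppose that one of the following conditions holds, where $\lambda,\delta,C_0$ are fixed and known positive constants.
\begin{itemize}
\item[1.] The noise level $\sigma$ is any fixed number, $\|A_S\|\leq C_0$, $\|\ab_j\|\geq1/C_0$ for all $j$, and $\|P^\perp_{R(A_S)}\ab_j\|^2\geq\delta\|\ab_j\|^2$ for $j\notin S$.
\item[2.] There is no noise, and every $m$ columns of $A$ are linearly independent.
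\end{itemize}
Then a polynomial-time algorithm finds $S$ from $O(m/\log^2m)$ snapshots with probability tending to one.
\end{theorem}
\begin{proof}
Under the first condition, apply Theorem~\ref{thm-order} to every normalized column, with $d=m$, $T=(C_0^2+\sigma^2)m$ and $\theta=\lambda/C_0^2$, and take a union bound.

Under the second condition, put $\delta_0=(\rho-\epsilon)/3$, so that $m-k\geq2\delta_0n$ for large $n$. We maintain a set $J\supset S$, initially $\{1,\dots,n\}$, and use fresh snapshots in each round. While $|J|>m$, multiply the snapshots and columns by $(A_JA_J^T)^{-1/2}$. The new columns satisfy $\sum_{j\in J}\tilde\ab_j\tilde\ab_j^T=I$. Hence the new signal covariance $M$ has trace at most $k\leq m$, and
$$\sum_{j\in J}\|P^\perp_{R(M)}\tilde\ab_j\|^2\geq m-k .$$
Each term is at most one, so at least $\delta_0n$ terms are at least $\delta_0$. The corresponding normalized columns satisfy $H_0$ with parameter $\delta_0$. Every $j\in S$ with $\|\tilde\ab_j\|^2\geq\delta_0$ satisfies $H_1$ with $\theta=\lambda\delta_0$.

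Test all $j\in J$ with $\|\tilde\ab_j\|^2\geq\delta_0$, and delete those for which $H_0$ is declared. By Theorem~\ref{thm-order}, $O(m/\log^2m)$ snapshots suffice to delete at least $\delta_0n$ indices and none of $S$, with probability tending to one. After at most $1/\delta_0$ rounds, $|J|\leq m$. Then $A_J$ is injective, and solving the linear system gives $X$ and hence $S$.
\end{proof}

For a matrix with i.i.d. $\mathcal N(0,1/m)$ entries, the first condition holds with probability tending to one for any $\delta<1-\epsilon/\rho$. Thus $\rho>\epsilon$ suffices at every positive SNR.

Fewer snapshots are known to suffice in noiseless models where $X$ is independent of a Gaussian sensing matrix \cite{BD,DD}. In Theorem~\ref{thm-support}, $A$ is deterministic and the correlations may be chosen with knowledge of $A$. For arbitrary matrices in general position, MUSIC needs $r\geq k$. The algorithm of Hardt and Moitra \cite{HM}, applied to the columns projected onto $R(Y)^\perp$, needs $k/n>(k-r)/(m-r)$, and hence $r$ proportional to $k$.

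\section{Conclusion}
We determined the SNR that subspace fitting requires. The threshold lies a factor of order $\log^2d$ below the point where sample eigenvectors fail, and it is attained by extrapolating diagonally loaded Capon statistics. The same test gives exact joint sparse recovery of correlated sources from sublinearly many snapshots. The results are asymptotic, and they assume Gaussian sources and a known noise variance. We have not studied the performance at practical array sizes. The exact constant when the number of missed sources is proportional to $d$ remains open.

\section*{Appendix A: Proof of Theorem \ref{thm-res}}

Constants $C,c'$ depend only on $U$ and $L$. Let $U'$ be a compact neighborhood of $U$ disjoint from $[0,\infty)$, so that $(1+x)/|x-\zeta|\leq C$ for $x\geq0$ and $\zeta\in U'$. Fix $\zeta\in U$, and put $G=(\hat K-\zeta I)^{-1}$ and $F=\ub^TG\ub$. Then $\|G\|\leq C$ and $\|\hat KG\|\leq C$.

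First, replacing one snapshot changes $\phi$ by at most $C/r$, by (F3). McDiarmid's inequality gives
\begin{equation}\label{eq-phi}
{\sf P}\{|\phi-\E\phi|>s\}\leq4e^{-c'rs^2}.
\end{equation}

Second, we bound the fluctuation of $F$. Write $Y=K^{1/2}Z$ and let
$$\mathcal S=\{K^{1/2}\vb:\ \vb^TK\vb=1,\ L\|\vb\|^2\leq1\},\qquad
\omega=\min_{\hb\in\mathcal S}\|Z^T\hb\|/\sqrt r,$$
with $\omega=1$ if $\mathcal S$ is empty. Treating the cases $\vb^TK\vb\leq L\|\vb\|^2$ and $\vb^TK\vb>L\|\vb\|^2$ separately, we see that $K\preceq\omega^{-2}\hat K+LI$ when $\omega>0$. By Cauchy--Schwarz,
$$\E\max_{\hb\in\mathcal S}\gb^T\hb\leq\sqrt{2\tr K(K+LI)^{-1}}\leq\sqrt r/4 .$$
Since $\omega$ is $r^{-1/2}$-Lipschitz in $Z$, (F1) and Gaussian concentration give ${\sf P}\{\omega<1/2\}\leq e^{-c'r}$. Differentiation gives
$$\|\nabla_ZF\|\leq\frac2r\,\|K^{1/2}G\ub\|\,\|Y^TG\ub\|,$$
which is at most $C/\sqrt r$ wherever $\omega\geq1/4$. Let $\chi$ be zero below $1/4$, one above $1/2$, and linear in between. As $|F|\leq C$, the function $F\chi(\omega)$ is $C/\sqrt r$-Lipschitz everywhere, and it equals $F$ when $\omega\geq1/2$. Therefore
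\begin{equation}\label{eq-F}
{\sf P}\{|F-\E F|>s+Ce^{-c'r}\}\leq4e^{-c'rs^2}+e^{-c'r}.
\end{equation}

Third, we identify the mean. Let $\vb\in\mathbb C^d$ be fixed, and let $\yb_i$ be the columns of $Y$. Gaussian integration by parts in $\vb^T\hat KG\ub=r^{-1}\sum_i(\vb^T\yb_i)(\yb_i^TG\ub)$ gives
$$\E[\vb^T\hat KG\ub]=\E[\phi\,\vb^TKG\ub]-\frac1r\E[\vb^TKG\hat KG\ub].$$
Put $\phi_0=\E\phi$ and $\xi_0=\zeta/\phi_0$, and suppose that $\xi_0\in U'$. Take $\vb=(K-\xi_0I)^{-1}\ub$, so that $\|K\vb\|\leq C$. Using $\hat KG=I+\zeta G$, we obtain
$$\vb^T\ub=\phi_0\E F+\E[(\phi-\phi_0)\vb^TKG\ub]-\frac1r\E[\vb^TKG\hat KG\ub].$$
By \eqref{eq-phi},
\begin{equation}\label{eq-mean}
|g(\xi_0-\sigma^2)-\phi_0\E F|\leq C/\sqrt r\qquad\text{whenever }\xi_0\in U'.
\end{equation}

Finally, $F$ and $\phi$ are bounded and $C$-Lipschitz in $\zeta\in U$, by the resolvent identity and ${\rm rank}(\hat K)\leq r$. Apply \eqref{eq-phi} and \eqref{eq-F} with $s=r^{3\eta/4-1/2}$ on a $1/r$-net of $U$. With probability at least $1-\exp(-r^\eta)$, both functions are within $Cs$ of their means throughout $U$. If also $\xi(\zeta)\in U$, then $|\phi|\geq c'$, and so $|\xi_0-\xi|\leq Cs$. Hence \eqref{eq-mean} applies. Since $\xi\mapsto\ub^T(K-\xi I)^{-1}\ub$ is $C$-Lipschitz on $U'$, the theorem follows. \hfill$\square$

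\section*{Appendix B: Proofs of the Sufficient Conditions}

In both proofs, Theorem~\ref{thm-res} will apply with fixed $L$ and $U$, the points $\sigma^2+w_l^2$ will lie in $U$, and $D$ will tend to infinity. The points $w_l^2$ will lie in a fixed compact subset of $\mathbb C\setminus[0,\infty)$. By \eqref{eq-tilde}, $(1+\beta zg(z))^{-1}=1-\beta z\tilde g(z)$ is uniformly bounded on that subset.

Suppose that the event of Theorem~\ref{thm-res} occurs and that Step 2 has solutions. Then $|\hat g_l-g(w_l^2)|\leq r^{\eta-1/2}$, while the choice of $h$ gives $|b_l|\leq r^{1/2-2\eta}$. Thus $|\hat\tau-\tau|=O(r^{-\eta}\log r)$. By Theorem~\ref{thm-crit}, the decision is correct for large $r$ provided that
\begin{equation}\label{eq-suff}
\frac1\theta\leq(1-2\eta)\frac{\delta D^2}{1-\beta\delta}.
\end{equation}

{\em Proof of Theorem \ref{thm-sharp}, part 1:} Scale so that $\sigma=1$. Since $\tr K(K+LI)^{-1}\leq k_0+d/(1+L)$, we may take $L=64c$. Let $\varrho=(1+\eta)\sqrt c$ and use the nodes
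$$w_l=\sqrt\varrho\,(\tanh lh+\ii\sech lh),\qquad 1/s_0\leq|lh|\leq s_0 .$$
Because $\int_{\mathbb R}\sech s\,ds=\pi$, a large fixed $s_0$ ensures that, for large $r$,
$$D=\frac1{\sqrt\varrho}\sum_l\sech lh\geq\frac{(1-\eta)\pi}{h\sqrt\varrho}
=\frac{(1-\eta)(1-4\eta)\log r}{\pi\sqrt\varrho}.$$
Thus \eqref{eq-suff} holds if $\eta$ and $1-\beta$ are small in terms of $\varepsilon$ and $\delta$.

It remains to solve Step 2. The points $w_l^2$ lie in a fixed compact subset $V$ of $\{x\notin\mathbb R:|x|>\sqrt c\}$. The map $x\mapsto(1+x)(1+c/x)$ sends this open set conformally onto $\mathbb C\setminus\mathbb R$. Let $x(\zeta)$ be its inverse, and let $U\subset\mathbb C\setminus\mathbb R$ be a compact set containing $1+V$ and a neighborhood of the image of $V$.

The matrix $Y^TY=Z^TKZ$ differs from $Z^TZ$ by rank at most $k_0=o(r)$. Hence (F3), (F4) and equicontinuity give $\E\phi(\zeta)\to1+c/x(\zeta)$, uniformly over $\zeta\in U$ and over the class. On the event of Theorem~\ref{thm-res}, $\xi(\zeta)$ is therefore uniformly within $o(1)$ of $1+x(\zeta)$ on $U$. By Rouch\'e's theorem it attains every value in $1+V$. \hfill$\square$

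\medskip
{\em Proof of Theorem \ref{thm-order}, part 1:} Scale so that $T=r$. Then $\sigma^2\leq r/d\leq1$, and we may take $L=32$. Let $\eta=1/8$, $\beta=\delta$, $U=[-30,-1]$, and
$$w_l=2\ii e^{lh},\qquad0\leq l\leq1/h .$$
Then $D\geq(1-e^{-1})/(2h)\geq(\log r)/63$. Since $1-\delta^2\leq2(1-\delta)$, condition \eqref{eq-suff} holds with $C_1=11000$.

For $s>0$, the number $-\xi(-s)$ is the harmonic mean of the $r$ eigenvalues of $sI+Y^TY/r$. It therefore lies between $s$ and $s+\tr\hat K/r$. The variable $\tr\hat K$ is a nonnegative combination of $\chi^2(r)$ variables with total weight at most one. By convexity and the Chernoff bound, $\tr\hat K\leq2r$ with probability at least $1-e^{-r/8}$. Each target $-(\sigma^2+w_l^2)$ lies in $[3,30]$, so the intermediate value theorem gives a solution with $s\in[1,30]$. \hfill$\square$

\section*{Appendix C: Proofs of the Necessary Conditions}

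For $\iota=0,1$ we construct a prior on $(M,\ub)$, within the class, under which $H_\iota$ holds with probability $1-o(1)$. If the two resulting laws of $(\ub,Y)$ are at total variation distance $o(1)$, then every test has risk at least $1-o(1)$. We need the following pair of measures.

\begin{lemma}\label{lem-meas}
Fix $\delta',\eta\in(0,1)$ and let $\Lambda\to\infty$. There are points $0=x_0<x_1<\dots<x_t<1$ and weights $p_i^0,p_i^1\geq0$ such that:
\begin{itemize}
\item[(a)] $t=O(\Lambda)$, $1/x_1=O(\Lambda^2)$, and $1-o(1)\leq\sum_ip_i^\iota\leq1$ for $\iota=0,1$;
\item[(b)] $p_0^0=\delta'$, $p_0^1=0$, and $\sum_{i\geq1}p_i^1/x_i\leq1+\Lambda^2\delta'/(1-\delta')$;
\item[(c)] $\sum_i(p_i^0-p_i^1)f(x_i)=O(e^{-(\pi/2-\eta)\Lambda})$, uniformly over functions $f$ that are analytic and bounded by one on the open unit disc.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\kappa=(1-\delta')/\delta'$ and
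$$F_0(s)=\frac1{s+\kappa\tan s},\qquad F_1(s)=\frac1{s-\kappa\cot s}.$$
These are the response functions of a uniform string loaded at one end, whose other end is free or fixed. Both denominators preserve the upper half plane and are asymptotic to $s$ along the imaginary axis. By the Nevanlinna representation, $F_\iota(s)=\int(s-y)^{-1}d\nu_\iota(y)$ for probability measures $\nu_\iota$ carried by the poles of $F_\iota$. There is one such pole between consecutive poles of $\tan$, respectively $\cot$. Expanding at zero gives
$$\nu_0(\{0\})=\delta',\qquad\nu_1(\{0\})=0,\qquad\int y^{-2}d\nu_1(y)=1/\kappa .$$

Multiply $\nu_\iota$ by $e^{-\eta y^2/\Lambda}$, restrict it to $|y|\leq\Lambda\sqrt{2/\eta}$, and push it forward by $x=\tanh^2(y/\Lambda)$. This defines the points and weights. Part (a) follows from the location of the poles and dominated convergence. Part (b) follows from $\coth^2s\leq1+s^{-2}$.

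For (c), the function $\psi(s)=e^{-\eta s^2/\Lambda}f(\tanh^2(s/\Lambda))$ is analytic for $|{\rm Im}\,s|<\pi\Lambda/4$, because $|\tanh(s/\Lambda)|<1$ there. On the lines ${\rm Im}\,s=\pm a$, where $1\leq a<\pi\Lambda/4$, we have $|F_\iota|\leq1$ and
$$|F_0-F_1|=\frac{2\kappa|F_0F_1|}{|\sin2s|}\leq\frac{2\kappa}{\sinh2a}.$$
Cauchy's formula on these two lines gives
$$\int\psi\,d(\nu_0-\nu_1)=\frac1{2\pi\ii}\oint\psi\,(F_0-F_1)\,ds
=O\big(\sqrt\Lambda\,e^{\eta a^2/\Lambda-2a}\big).$$
Let $a\to\pi\Lambda/4$ and use $\pi^2/16<1$. The restriction to $|y|\leq\Lambda\sqrt{2/\eta}$ changes the left side by at most $2e^{-2\Lambda}$.
\end{proof}

{\em Proof of Theorem \ref{thm-sharp}, part 2:} Let $\sigma=1$ and fix a small $\eta>0$. Apply Lemma~\ref{lem-meas} with
$$\delta'=\delta+\eta,\qquad(\pi/2-\eta)\Lambda=(1/2+\eta)\log d,$$
and multiply all the points $x_i$ by $\varrho=(1-\eta)\sqrt c$. Fix $\eta'\in(0,\eta)$ so small that
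$$(1+\eta')\frac\varrho{1+\varrho}\leq\frac{\sqrt c}{1+\sqrt c},\qquad
\delta'(1-\eta')\geq\delta(1+\eta').$$

First, we define the priors. For $V=[\vb_0,\dots,\vb_t]\in\mathbb R^{d\times(t+1)}$ in the set $\mathcal G=\{\|V^TV-I\|\leq\eta'\}$, put
$$\Omega=I-\sum_i\frac{x_i}{1+x_i}\vb_i\vb_i^T,\qquad M=\Omega^{-1}-I .$$
Then $0\preceq M\preceq\sqrt c\,I$. The range of $M$ is spanned by $\vb_1,\dots,\vb_t$, and $t=O(\log d)$ is at most $k_0$ for large $d$. Draw $V$ from the density proportional to
\begin{equation}\label{eq-prior}
{\bf 1}_{\mathcal G}(V)\,(\det\Omega)^{-r/2}\prod_i\exp\left(-\frac r2(c+x_i)\|\vb_i\|^2\right).
\end{equation}
Under the prior $\iota$, let $\wb=\sum_i\sqrt{p_i^\iota}\,\vb_i$ and $\ub=\wb/\|\wb\|$. The law of $(V,Y)$ does not depend on $\iota$.

Second, we verify the hypotheses. For $\iota=0$ we have $\|P^\perp_{R(M)}\wb\|^2\geq\delta'(1-\eta')$ and $\|\wb\|^2\leq1+\eta'$, so $H_0$ holds. For $\iota=1$ we have $\wb\in R(M)$. With $V_1=[\vb_1,\dots,\vb_t]$, the Woodbury identity gives
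$$M=V_1\left(I+{\rm diag}(1/x_i)-V_1^TV_1\right)^{-1}V_1^T .$$
Hence $\wb^TM^\dagger\wb\leq1+\sum_{i\geq1}p_i^1/x_i$. By parts (a) and (b) of the lemma,
$$\ub^TM^\dagger\ub\leq\frac{1+o(1)}{1-\eta'}\cdot\frac{\delta'}{1-\delta'}\cdot\frac{\Lambda^2}{\varrho}
=\frac{1+O(\eta)+o(1)}{\theta_*}.$$
Thus $H_1$ holds if $\eta$ is small in terms of $\varepsilon$ and $\delta$.

Third, we compute the posterior. The determinant in \eqref{eq-prior} cancels the one in the likelihood. Therefore the density of $V$ given $Y$ is proportional to
\begin{equation}\label{eq-post}
{\bf 1}_{\mathcal G}(V)\prod_i\exp\left(-\frac r2\,\vb_i^T\Big[(c+x_i)I-\frac{x_i}{1+x_i}\hat K\Big]\vb_i\right).
\end{equation}
Let $\Gamma(x)=r^{-1}[(c+x)I-\frac x{1+x}\hat K]^{-1}$. On an eigenvector of $\hat K$ with eigenvalue $\ell$, it acts as $f_\ell(x)/r$, where
$$f_\ell(x)=\frac{1+x}{x^2+(1+c-\ell)x+c}.$$
For $\ell\in\mathcal I_c$, both roots of the denominator have modulus $\sqrt c>\varrho$. Hence, uniformly for $\ell$ in a small fixed neighborhood of $\mathcal I_c$, the function $f_\ell$ is analytic and bounded on $|x|\leq\varrho$, and is bounded below by a positive constant on $[0,\varrho]$. The same holds for $f_0(x)=1/(c+x)$ when $c>1$.

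For $0<x<\sqrt c$ and $\zeta=(1+x)(1+c/x)$, we have $f_\ell(x)=\zeta/((c+x)(\zeta-\ell))$. Equation \eqref{eq-mp}, with $c/x$ in place of $x$, gives
$$c\int f_\ell(x)\,d\lambda_c(\ell)=1,$$
and this also holds at $x=0$. By Lemma~\ref{lem-edge} below and equicontinuity, the following hold with probability $1-o(1)$. The stated bounds on $f_\ell$ apply to every eigenvalue of $\hat K$, and, uniformly for $x\in[0,\varrho]$,
$$\Gamma(x)\succ0,\qquad\|\Gamma(x)\|=O(1/r),\qquad\tr\Gamma(x)=1+o(1).$$

Fix such a $Y$. Then \eqref{eq-post} is the law of independent vectors $\vb_i\sim\mathcal N(0,\Gamma(x_i))$ conditioned on $\mathcal G$. Without the conditioning,
$$\E\|V^TV-{\rm diag}(\tr\Gamma(x_i))\|_F^2=O(t^2/r)\to0,$$
so $\mathcal G$ has probability $1-o(1)$. Consequently the law of $\wb$ given $Y$ is within $o(1)$, in total variation, of
$$\mathcal N\Big(0,\ \sum_ip_i^\iota\,\Gamma(x_i)\Big).$$

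Finally, the two covariance matrices have common eigenvectors. Apply part (c) of Lemma~\ref{lem-meas} to $x\mapsto f_\ell(\varrho x)$. Since $f_\ell$ is bounded below on $[0,\varrho]$, corresponding eigenvalues have ratio $1+O(d^{-1/2-\eta})$. The Kullback--Leibler divergence of the two Gaussian laws is therefore $O(d^{-2\eta})$. Pinsker's inequality completes the proof, since $Y$ has the same law under both priors. \hfill$\square$

\begin{lemma}\label{lem-edge}
Let $\sigma=1$, $d/r\to c$, $\|M\|\leq\sqrt c$ and ${\rm rank}(M)\leq t=o(d)$. The following hold with probability $1-o(1)$, uniformly in $M$. The eigenvalue distribution of $\hat K$ is within $o(1)$ of $\lambda_c$ in the L\'evy metric. Every eigenvalue is within $o(1)$ of $\mathcal I_c$, except for eigenvalues equal to zero when $c>1$.
\end{lemma}
\begin{proof}
The first claim follows from (F3) and (F4). The bound at the lower edge follows from $Y^TY=Z^TKZ\succeq Z^TZ$ and (F2).

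For the upper edge, let $\hb=K^{1/2}\vb$, and let $\vb\in\mathbb R^d$ and $\wb\in\mathbb R^r$ range over unit vectors. Compare the process $\hb^TZ\wb$ with $\gb^T\hb+\|\hb\|\gb_1^T\wb$, where $\gb_1$ is an independent standard Gaussian vector. The increment variances of the second exceed those of the first by
$$(\|\hb\|-\|\hb'\|)^2+2(\|\hb\|\|\hb'\|-\hb^T\hb')(1-\wb^T\wb')\geq0 .$$
Write $1-s=\|P^\perp_{R(M)}\vb\|^2$. The projection of $\gb$ onto $R(M)$ has expected norm at most $\sqrt t$, so the Sudakov--Fernique inequality gives
$$\frac{\E\|Y\|}{\sqrt r}\leq\max_{0\leq s\leq1}\left(\sqrt c\sqrt{1-s}+\sqrt{1+s\sqrt c}\right)+o(1)\leq1+\sqrt c+o(1).$$
The last step uses $\sqrt{1+a}\leq1+a/2$. Gaussian concentration finishes the proof.
\end{proof}

{\em Proof of Theorem \ref{thm-order}, part 2:} We use the same idea, but now the special directions are hidden among other sources. Scale so that $T=8r$, and work in the first $d_0=4r$ coordinates. Any $M\preceq I$ supported there belongs to the class.

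Apply Lemma~\ref{lem-meas} with $\eta=1/2$, $\Lambda=\log r$ and $\delta'/(1-\delta')=2\delta/(1-\delta)$. Multiply the points by $1/16$, and replace $x_0=0$ by a positive number $x_0\leq r^{-2}$, to be chosen below. Part (c) then holds with error $O(1/r)$ for functions bounded by one on $|x|<1/16$.

Let $\Omega=I+\sum_{i=0}^tx_i^{-1}\vb_i\vb_i^T$. Draw $V\in\mathbb R^{d_0\times(t+1)}$ from the density proportional to
$$(\det\Omega)^{-r/2}\prod_ie^{-d_0\|\vb_i\|^2/2},$$
which is integrable because $\Omega\succeq I$. Let $B\in\mathbb R^{d_0\times r}$ have i.i.d. $\mathcal N(0,\Omega^{-1})$ columns, and define $\wb$ and $\ub$ as in the previous proof.

First, we compare the laws of $(B,\wb)$. Given $B$, the vectors $\vb_i$ are independent with laws $\mathcal N(0,\Gamma(x_i))$, where now
$$\Gamma(x)=(d_0I+BB^T/x)^{-1}.$$
The matrix $d_0\Gamma(x)$ is the identity on $R(B)^\perp$. Its other eigenvalues are $x/(x+\ell)$, where $\ell$ runs over the eigenvalues of $B^TB/d_0$. We have $\Omega^{-1}\preceq I$, with equality on a subspace of codimension $t+1$. By (F2), all these $\ell$ lie in $[1/8,3]$ with probability $1-o(1)$.

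On that event, $|x/(x+\ell)|\leq1$ for $|x|<1/16$, and $\sum_ip_i^1x_i/(x_i+\ell)$ is at least of order $\Lambda^{-2}$ by part (a). Thus the two conditional covariances of $\wb$ have eigenvalue ratios $1+O(\Lambda^2/r)$. Their divergence is $O(\Lambda^4/r)$, so the two laws of $(B,\wb)$ are at distance $o(1)$.

Moreover, $3/4\leq\tr\Gamma(x_i)\leq1$ and $\|\Gamma(x_i)\|\leq1/d_0$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq-gram}
\tfrac34-o(1)\leq\|\vb_i\|^2\leq1+o(1),\qquad|\vb_i^T\vb_{i'}|\leq r^{-1/3}\qquad\text{for all }i\neq i'.
\end{equation}

Second, we arrange $H_0$. For $\iota=0$, let $P$ be the projection onto $\vb_0^\perp$ and put $M=P\Omega^{-1}P$. By \eqref{eq-gram}, for large $r$,
$$\|P^\perp_{R(M)}\ub\|^2\geq\frac{(\vb_0^T\ub)^2}{\|\vb_0\|^2}\geq\frac{3\delta'/4}{3\delta'/4+1-\delta'}-o(1)>\delta .$$
Also $\|\Omega^{-1}\vb_0\|^2\leq\vb_0^T\Omega^{-1}\vb_0\leq x_0$, so $\|M-\Omega^{-1}\|=O(\sqrt{x_0})$ on \eqref{eq-gram}. Since $\sigma>0$, we can choose $x_0$ so small that replacing $\Omega^{-1}$ by $M$ changes the law of the noisy snapshots by $o(1)$.

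Third, we arrange $H_1$. For $\iota=1$, put $M=\Omega^{-1}$ and condition the prior on the event
$$\mathcal O=\{(\vb_0^T\wb)^2\leq x_0\}.$$
We claim that this changes the law of $(B,\vb_1,\dots,\vb_t)$ by $o(1)$. These variables determine $\wb$, because $p_0^1=0$. Given them, $\vb_0^T\wb$ has law $\mathcal N(0,s^2/d_0)$ with $s^2=d_0\wb^T\Gamma(x_0)\wb$. The conditioning multiplies their density by $W/\E W$, where
$$W=\sqrt{\frac{\pi}{2d_0x_0}}\ {\sf P}\{\mathcal O\,|\,B,\vb_1,\dots,\vb_t\}\leq\frac1s .$$
Let $s_1^2=\|P^\perp_{R(B)}\wb\|^2$, which has the law of $(\sum_ip_i^1)\chi^2(3r)/d_0$. We always have $s^2\geq s_1^2$, and $s^2\leq s_1^2+8x_0\|\wb\|^2$ with probability $1-o(1)$. Since $d_0x_0\to0$, it follows that $W\to\sqrt{4/3}$ in probability. Furthermore, $\E W^2\leq\E s_1^{-2}$ is bounded. Hence $W/\E W\to1$ in $L^1$, which proves the claim.

In particular, \eqref{eq-gram} still holds for $i,i'\geq1$ with probability $1-o(1)$. Then $\|\wb\|^2\geq1/2$, and $(\vb_i^T\wb)^2\leq3p_i^1+2tr^{-2/3}$ for $i\geq1$. Using $\mathcal O$ and parts (a) and (b), we obtain for large $r$
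$$\ub^TM^\dagger\ub=1+\frac1{\|\wb\|^2}\sum_{i=0}^t\frac{(\vb_i^T\wb)^2}{x_i}
\leq\frac{200\,\delta\log^2r}{1-\delta}=\frac{1600}{\theta_\circ}.$$
Thus $H_1$ holds with $c_1=1/1600$.

Under both priors, up to an error $o(1)$ in total variation, $(\ub,Y)$ is obtained from the unconditioned pair $(B,\wb)$ by normalizing $\wb$, padding with zeros, and adding independent noise to $B$. Its two laws are therefore at distance $o(1)$. \hfill$\square$

\end{document}
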